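# Unbiased Estimators for the Connected $N$-point Correlations and the Packing Number of a Survey

Claude

*Autonomous unpublished manuscript*

**Abstract**

The surveys in which a connected $N$-point correlation function can be measured without bias are characterized, for stationary point processes with correlations of finite range $\ell$. An unbiased estimator exists if and only if every division of the measured configuration into linked pieces can be laid out in the survey with gaps larger than $\ell$. When the mean density is unknown, the highest measurable order is therefore a packing number: the number of points the survey can hold at mutual distances above $\ell$. Whenever the condition holds, a single $(D-R)^N$ sum with an explicit kernel estimates $\lambda^N\xi_N$ with no integral constraint and no disconnected parts. This is exact for any strength of clustering and any normalization of the random catalog. In the Poisson limit the estimator has the smallest variance of all unbiased ones, and in a large survey the corrections raise the variance only by a fraction inversely proportional to the volume.

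**keywords** large scale structure of the universe – galaxies: clustering – methods: statistical

## 1. Introduction

Two subtractions separate a galaxy catalog from a connected correlation function. The mean density must be removed from the counts, and for $N\ge4$ products of lower order functions must be removed from the moments. Each step uses the same data twice and leaves a bias. For pairs this is the integral constraint, usually corrected with a model for $\xi$ (Groth & Peebles 1977; Roche & Eales 1999; de Mattia & Ruhlmann-Kleider 2019). Hui & Gaztañaga (1999) and Szapudi, Colombi & Bernardeau (1999) calculated the corresponding biases for counts in cells perturbatively. Takeuchi, Kuriki & Yano (2026) derived the integral constraint as an identity of catalogs with a fixed number of points.

Szapudi & Szalay (1998, hereafter SS) extended the estimator of Landy & Szalay (1993) to $(D-R)^N/R^N$, and showed that its Poisson variance scales as $\lambda^{-N}$ with the density $\lambda$. It measures the disconnected moment. SS proposed to subtract the partitions afterwards, and argued that this changes only the constant in the variance. Such a subtraction was carried out for the four-point function by Philcox, Hou & Slepian (2021). For an unknown density SS gave a normalization by falling factorials, which is exact in the absence of clustering. This leaves the question of whether the two subtractions can be made exactly for a clustered process, and how large a survey that requires.

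For independent observations the answer is classical. The $k$-statistics of Fisher (1930) estimate cumulants without bias, and by the theorem of Halmos (1946) the $N$-th cumulant requires $N$ observations. For time series of finite range, unbiased autocovariances are known (Vogelsang & Yang 2016; Tecuapetla-Gómez & Munk 2017), and distant stretches of a series have served as independent replicas for higher moments (Jacod, Li & Zheng 2017; Li & Linton 2022). We know of no counterpart of Halmos's theorem for one realization of a spatial process, and of no variance bound for the connected functions.

The aims of this paper are (i) to give a necessary and sufficient geometric condition for the existence of an unbiased estimator of any order, (ii) to construct the estimator, and (iii) to find the smallest attainable variance in the Poisson limit. §2 explains the idea in simple terms. §3 states and proves the result. §4 evaluates the condition for several geometries, and treats large surveys, internal normalization and correlations of infinite range.

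## 2. Estimators from Separated Groups

Suppose that parts of the catalog more than $\ell$ apart are independent. *Link* two points if their distance is at most $\ell$, and call the resulting friends-of-friends components *groups*. Let the randoms be normalized to a nominal density $\lambda_0$, which may differ from the true $\lambda$, and let $w_2$ be the Landy–Szalay estimator with this normalization.

In a bin of linked pairs, $\lambda_0^2w_2$ has mean $\lambda^2\xi+(\lambda-\lambda_0)^2$. On unlinked pairs only the second term remains. Hence

$$\lambda_0^2\,\{w_2(\text{bin})-w_2(r>\ell)\}\tag{1}$$

is unbiased for $\lambda^2\xi$. This familiar subtraction needs one unlinked pair of positions in the survey.

A connected function of any order is a sum of products of moments, each belonging to a piece of the configuration. By stationarity a piece can be moved without changing its moment. Once the pieces are more than $\ell$ apart, the product of their moments is itself a moment. For a small triangle this suggests the estimator

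$$(123)-(12|3)-(13|2)-(23|1)+2\,(1|2|3),\tag{2}$$

where a bar denotes a gap larger than $\ell$, and each symbol is $(D-R)^3$ averaged over all placements of the pieces in the survey. The last term needs three mutually unlinked points, and at order $N$ it needs $N$ of them.

One might hope that a more ingenious function of the data could manage with less room. The reason it cannot comes from the extremal process of the Lovász local lemma (Shearer 1985; Scott & Sokal 2005; for the continuum, Hofer-Temmel 2017). This process exists at any small density $q$ and has range $\ell$. Its $n$-point density is $q^n$ if no two of the points are linked, and zero otherwise. If the survey holds at most $\alpha$ mutually unlinked points, the mean of *every* statistic is a polynomial in $q$ of degree at most $\alpha$. The connected $N$-point function of a single group, however, is $q^N$ times a nonzero integer. Thus $N\le\alpha$.

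This is the degree argument of Halmos, with a packing number in place of the sample size. The next section extends it from single points to arbitrary pieces, and to weakly clustered processes of any density.

## 3. Derivation of the Packing Condition

Let space be $\mathbb R^d$ with the group $G$ of translations, or the sphere with the group $G$ of rotations. The survey $W$ is a bounded open set of volume $v$, possibly disconnected or with holes. Let $\mathcal P$ be the class of $G$-stationary simple point processes such that

- the factorial moment density $\nu(x_1,\ldots,x_n)$ is bounded for each $n$, and
- the restrictions to any two sets more than $\ell$ apart are independent.

The catalog $D$ is the part of the process inside $W$. An *estimator* is any measurable function $T(D)$ with a finite mean for Poisson catalogs of all densities. Finite variance at one density implies this, by the Schwarz inequality. Monte Carlo randoms may be averaged out, since that keeps the mean and does not raise the variance.

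For a tuple $x$ of $|x|$ points, the moment of $D-R$ is

$$m(x)=\sum_{y\subseteq x}(-\lambda_0)^{|x|-|y|}\,\nu(y).\tag{3}$$

Like $\nu$, it is $G$-invariant and factorizes over the groups of $x$. For a symmetric integrable kernel $K$ on $W^N$, define

$$I_N(K)=\sum_{j=0}^N\binom Nj(-\lambda_0)^j\sum_{x\in D^{N-j}}\int_{W^j}K(x,y)\,dy,\tag{4}$$

where the inner sum is over tuples of distinct points. Then $\langle I_N(K)\rangle=\int Km$. With infinitely many randoms, the SS estimator for a bin $\Phi$ is $I_N(\Phi)/S\lambda_0^N$, where $S=\int\Phi$.

For $N\ge2$ the connected function $\kappa=\lambda^N\xi_N$ and its bin average are

$$\kappa(x)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}m(x_b),\qquad\theta=\frac1S\int\Phi\,\kappa .\tag{5}$$

Here $\pi$ runs over the partitions of $\{1,\ldots,N\}$. As cumulants are unchanged by a shift, $\kappa$ does not depend on $\lambda_0$. The function $\Phi\ge0$ is bounded, symmetric and zero outside $W^N$, with $S>0$. Call a tuple *connected* if it forms one group. Since $\kappa$ vanishes on all other tuples, we take $\Phi$ to be supported on connected ones.

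A *fragmentation* of $x$ is a partition $\sigma$ whose blocks are connected. If it has $k$ blocks, let $\Gamma$ be the graph on these blocks, two being adjacent when a link joins them. Put

$$u_\sigma(x)=\sum_{H}(-1)^{e(H)},\tag{6}$$

where $H$ runs over the connected spanning subgraphs of $\Gamma$ and $e(H)$ is the number of edges. Put $u_\sigma(x)=0$ if $\sigma$ is not a fragmentation of $x$. This is the Ursell function of a hard core gas. For connected $x$ and any fragmentation, deletion and contraction of edges show that $(-1)^{k-1}u_\sigma(x)$ is a positive integer. It equals $(k-1)!$ when all pairs are linked.

For $t\in G^k$, let $x^t$ be the tuple in which the $j$-th block has been moved by $t_j$. As in SS, $[\,\cdot\,]$ is 1 when the enclosed condition holds and 0 otherwise. With $dt$ the Haar measure, set

$$E_\sigma(y)=[\,y\in W^N,\text{ and its groups are the blocks of }\sigma\,],$$

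$$Z_\sigma(x)=\int E_\sigma(x^t)\,dt,\qquad A_\sigma(x)=\frac1S\int\Phi(x^t)\,u_\sigma(x^t)\,dt .$$

Thus $Z_\sigma$ is the phase space for placing the blocks in the survey with all gaps above $\ell$. For one block it is the edge weight of Ohser & Stoyan (1981). Because $W$ is open, $Z_\sigma>0$ as soon as one such placement exists. The proposed kernel is

$$K(y)=\frac{A_\sigma(y)}{Z_\sigma(y)}\quad\text{where }E_\sigma(y)=1 .\tag{7}$$

It is symmetric, and it depends only on the geometry.

**Theorem.** *Let $N\ge2$ and $\lambda_0>0$.*

*(a) An estimator with $\langle T\rangle=\theta$ for every process in $\mathcal P$ exists if and only if the following packing condition holds. For almost every $x$ with $\Phi(x)>0$, the blocks of every fragmentation of $x$ can be moved into $W$ so that all gaps between them exceed $\ell$.*

*(b) If the condition holds, $\hat\theta=I_N(K)$ is such an estimator, whatever the value of $\lambda_0$.*

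*(c) For a Poisson catalog of density $\lambda_0$, every such estimator satisfies*

$$\operatorname{Var}T\ \ge\ \operatorname{Var}\hat\theta=N!\,\lambda_0^N J,\qquad J=\int K^2 .\tag{8}$$

*If $J$ is finite, equality holds only when $T=\hat\theta$ almost surely.*

*If the density is known to be $\lambda_0$, the same statements hold for the processes in $\mathcal P$ of that density, provided that all partitions with a one-point block are dropped from the condition and from $K$.*

**Unbiasedness.** Write $m_\sigma(x)=\prod_{b\in\sigma}m(x_b)$. In equation (5), factorize each moment over its groups. The term of $\pi$ becomes a multiple of $m_\sigma$ for a fragmentation $\sigma$. It gives a particular $\sigma$ exactly when $\pi$ divides the vertices of $\Gamma$ into sets without internal edges.

If there are $a_j$ such divisions into $j$ sets, the coefficient of $m_\sigma$ is $\sum_j(-1)^{j-1}(j-1)!\,a_j$. This is the linear coefficient of the chromatic polynomial $\sum_j a_j\,q(q-1)\cdots(q-j+1)$ of $\Gamma$. By the expansion of that polynomial over subgraphs (Whitney 1932), it equals (6). Therefore

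$$\kappa(x)=\sum_\sigma u_\sigma(x)\,m_\sigma(x).\tag{9}$$

The motions preserve volume, and $dt$ is invariant under $t\to t^{-1}$. Hence $\iint f(x)f'(x^t)\,dt\,dx=\iint f(x^t)f'(x)\,dt\,dx$. Let $h$ be bounded and unchanged by motions of the blocks. Taking $f=E_\sigma h/Z_\sigma$ and $f'=\Phi u_\sigma/S$ gives

$$\int E_\sigma K\,h=\frac1S\int\Phi\,u_\sigma\,[Z_\sigma>0]\,h .\tag{10}$$

Since $u_\sigma$ has a fixed sign, the case $h=1$ shows that $K$ is integrable, and justifies the exchange of integrals.

Now take $h=m_\sigma$, which equals $m$ where $E_\sigma=1$, and sum over $\sigma$. Under the packing condition, (9) and (10) give $\langle\hat\theta\rangle=\int Km=\theta$. If $\lambda=\lambda_0$, then $m$ vanishes on single points, so the partitions with a one-point block are not needed. This proves (b) and the sufficiency in (a).

**Test processes.** For the converse we need to know that the moments of different groups can be varied freely within $\mathcal P$.

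**Lemma.** *Let $g$ be a bounded, measurable, symmetric and $G$-invariant function on connected tuples of at most $N$ points. Extend it to all tuples of at most $N$ points as a product over groups. Then for all small $p\ge0$ there is a process in $\mathcal P$ with*

$$m(x)=p^{|x|}\,\tilde g(x),$$

*where $\tilde g$ does not depend on $p$, $|\tilde g(x)|\le C^{|x|}$, and $\tilde g=g$ for $|x|\le N$.*

The proof follows the inclusion–exclusion method of Ambartzumian & Sukiasian (1991) and Kuna, Lebowitz & Speer (2007). Positivity is obtained from a recursion of the kind used by Dobrushin (1996) and Michelen & Perkins (2023).

For a connected tuple with $|x|\le N$ put

$$z(x)=\sum_{y\subseteq x}\beta^{-|y|}g(y),\tag{11}$$

with $g(\emptyset)=1$ and $\beta$ so large that $1/2\le z\le2$. Put $z=1$ on larger connected tuples, and extend $z$ as a product over groups. Equation (11) then holds for every tuple with $|x|\le N$, because both sides factorize.

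Consider the ratio $c(x_0|x)=z(x\cup x_0)/z(x)$. A point can be linked to only a bounded number of groups, so $0<c\le M$ for a constant $M$. Moreover, $c$ depends only on the points of $x$ in the ball $B$ of radius $(N+1)\ell$ about $x_0$. Indeed, suppose a group linked to $x_0$ leaves this ball. Then each of its components inside the ball that is linked to $x_0$ has more than $N$ points, and so has $z=1$, as does the group itself.

Fix a bounded set $\Lambda$. For a bounded function $f\ge0$ supported in $\Lambda$ define

$$\Xi_x(f)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int\frac{z(x\cup y)}{z(x)}\,f(y_1)\cdots f(y_n)\,dy .\tag{12}$$

The $n$-th term is at most $(M\int f)^n/n!$ in modulus. Call $a\ge0$ *good* if

$$\Xi_x(f)>0\quad\text{and}\quad\Xi_{x\cup x_0}(f)\le e\,\Xi_x(f)$$

for all $x$, all $x_0$ and all $f\le a$. Zero is good. We claim that so is every $a<a_0=1/(eM|B|)$.

Let $a$ be good and $f\le a$. For a set $U$, let $f_s$ be $f$ multiplied by $s\in[0,1]$ on $U$. Then

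$$\frac{d}{ds}\log\Xi_x(f_s)=-\int_U f(y)\,c(y|x)\,\frac{\Xi_{x\cup y}(f_s)}{\Xi_x(f_s)}\,dy\ \in\ [-eaM|U|,\,0].\tag{13}$$

The choice $U=\Lambda$ gives $\Xi_x(f)\ge\exp(-eaM|\Lambda|)$. For $U=B$, the locality of $c$ gives $\Xi_{x\cup x_0}(f_0)=\Xi_x(f_0)$, whence

$$\Xi_{x\cup x_0}(f)\le\Xi_{x\cup x_0}(f_0)=\Xi_x(f_0)\le e^{a/a_0}\,\Xi_x(f).$$

If the supremum of the good values were below $a_0$, both defining inequalities would thus hold with a uniform margin for all good $a$. But $\Xi_x(af)$ is continuous in $a$, uniformly in $x$ and in $0\le f\le1$. Values slightly above the supremum would then be good too, a contradiction. This proves the claim, and $a_0$ does not depend on $\Lambda$.

For $a<a_0$ the quantities $a^{|x|}z(x)\,\Xi_x(a1_\Lambda)$ are therefore nonnegative. By inclusion–exclusion they are the probability densities for finding exactly the points $x$ in $\Lambda$, consistently in $\Lambda$, for a process with $\nu(x)=a^{|x|}z(x)$. As $\nu(x)\le(2a)^{|x|}$, these moments determine the law. Their invariance and factorization then put the process in $\mathcal P$.

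Finally, take $a<\lambda_0$ and add an independent Poisson process of density $\lambda_0-a$. The union has

$$m(x)=a^{|x|}\sum_{y\subseteq x}(-1)^{|x|-|y|}z(y).$$

With $p=a/\beta$ and $C=3\beta$, the inversion of (11) completes the proof of the Lemma.

**Necessity and minimal variance.** Any estimator can be written as $T(D)=\sum_{x\subseteq D}\Delta(x)$, where $\Delta(x)=\sum_{y\subseteq x}(-1)^{|x|-|y|}T(y)$. The finiteness of its Poisson means gives $\sum_n(C^n/n!)\int_{W^n}|\Delta|<\infty$ for every $C$.

If the moments of a process grow at most geometrically, we may therefore average term by term (cf. Błaszczyszyn 1995) and invert (3). The result is

$$\langle T\rangle=\sum_n\frac1{n!}\int_{W^n}\Delta\,\nu=\sum_n\frac1{n!}\int_{W^n}\tau_n\,m,\qquad\tau_n(x)=\sum_j\frac{\lambda_0^j}{j!}\int_{W^j}\Delta(x\cup y)\,dy,\tag{14}$$

with absolute convergence. The function $\tau_n(x)$ is the mean $n$-th difference of $T$ when the points $x$ are added to a Poisson catalog of density $\lambda_0$. If $T$ has finite variance for that catalog, the Fock space theorem (Last & Penrose 2011) states that

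$$T=\sum_{n\ge0}\frac{I_n(\tau_n)}{n!},\qquad\operatorname{Var}T=\sum_{n\ge1}\frac{\lambda_0^n}{n!}\int\tau_n^2,\tag{15}$$

where $I_n$ is extended to square integrable kernels. The estimator $\hat\theta$ has $\tau_N=N!\,K$ and no other terms, which gives its variance in (8).

Let $T$ be unbiased, and apply it to the processes of the Lemma. By (14) its mean is a convergent power series in $p$. By (9), $\theta$ is a multiple of $p^N$. Comparing the coefficients of $p^N$ yields

$$\sum_\sigma\int\Big(\frac{E_\sigma\tau_N}{N!}-\frac{\Phi\,u_\sigma}{S}\Big)\,h_\sigma=0\tag{16}$$

for $h_\sigma(x)=\prod_{b\in\sigma}g(x_b)$, with $g$ arbitrary.

Call a connected tuple, taken up to relabeling and motion, a *shape*. We show that (16) extends to every bounded measurable function $h_\sigma$ of the unordered list of the shapes of the blocks. Listing the blocks in random order, the terms of (16) with $k$ blocks define a finite, symmetric, signed measure $\mu_k$ on $k$-tuples of shapes. Equation (16) reads $\sum_k\int g^{\otimes k}d\mu_k=0$.

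Rescaling $g$ separates the values of $k$. Putting $g=c_1g_1+\cdots+c_kg_k$ and extracting the coefficient of $c_1\cdots c_k$ gives $\int g_1\otimes\cdots\otimes g_k\,d\mu_k=0$. Hence $\mu_k=0$, as required. Both $Z_\sigma$ and $A_\sigma$ are functions of the list of shapes, so they can be used to build $h_\sigma$.

First choose $h_\sigma=(-1)^{|\sigma|-1}[Z_\sigma=0]$. The term with $\tau_N$ vanishes, since $Z_\sigma>0$ wherever $E_\sigma=1$. What remains is

$$\sum_\sigma\int\Phi\,|u_\sigma|\,[Z_\sigma=0]=0 .$$

As $|u_\sigma|\ge1$ for every fragmentation of a connected tuple, this is the packing condition. Part (a) follows.

Next choose $h_\sigma=A_\sigma/Z_\sigma$ where this ratio is defined and at most $C$ in modulus, and zero elsewhere. With $K_C=K\,[\,|K|\le C\,]$, equations (10) and (16) give

$$\int\tau_NK_C=N!\int K_C^2 .$$

The Schwarz inequality and the limit $C\to\infty$ yield $\int\tau_N^2\ge N!^2J$, and (15) gives (8). If $J$ is finite, equality forces $\tau_N=N!\,K$ and $\tau_n=0$ for the other $n\ge1$. Also $\tau_0=0$, because $\theta=0$ for a Poisson process. Thus $T=\hat\theta$, proving (c).

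For a known density, take $g=0$ on single points. The test processes then have density exactly $\lambda_0$, and the argument applies to the shapes with at least two points. This completes the proof of the Theorem.

Only arbitrarily small $p$ was used. Knowing in advance that the clustering is weak, or that the density lies in a narrow interval, does not relax the condition.

## 4. Discussions

Let $\alpha$ be the largest number of points in $W$ with all distances above $\ell$. Any tuple can be fragmented into single points, so for an unknown density every bin requires

$$N\le\alpha .\tag{17}$$

Conversely, if (17) holds, the $N$ points can be surrounded by small balls that lie in $W$ and are still more than $\ell$ apart. Every bin of sufficiently small tuples then satisfies the packing condition. In that case $Z_\sigma$ is bounded below and $A_\sigma$ is bounded, so the variance is finite. The highest measurable order is thus exactly $\alpha$.

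For a known density, and tuples with all pairs linked, at most $\lfloor N/2\rfloor$ blocks have to be placed. The same argument gives $2\alpha+1$ as the highest order. Three geometries illustrate the case of unknown density.

*A line of sight.* Let $W$ be an interval of length $L$. For $k$ blocks of lengths $d_j$, the phase space is that of hard rods,

$$Z_\sigma=\Big(L-(k-1)\ell-\sum_jd_j\Big)_+^k .$$

The blocks are connected, so $\sum d_j\le(N-k)\ell$. Hence *every* bin is measurable if $L>(N-1)\ell$, and none otherwise. The fragmentation into single points contributes at least $(L-(N-1)\ell)^{-N}$ to $J$, so the variance diverges at the threshold.

*The whole sky.* Here $\alpha$ is determined by the Tammes problem. For $\ell=60^\circ$ the icosahedron provides twelve points, and thirteen are impossible (Schütte & van der Waerden 1953). Connected functions can be measured without bias through order twelve and no further.

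*A large convex volume in three dimensions.* As the survey is dilated, the theorem of Hales (2005) gives $\alpha\sim\sqrt2\,v/\ell^3$. This order is reached asymptotically by any bin whose tuples fit in a sphere of diameter $(2^{1/3}-1)\ell$, as for counts in small cells. To see this, divide $W$ by a plane. Put the one-point blocks on a face-centered cubic lattice on one side, with spacing just above $\ell$. Put the other blocks on such a lattice on the other side, with spacing just above $2^{1/3}\ell$. The latter take twice the volume per block, but each contains at least two points.

The obstruction is not an effect of shot noise. In $\mathbb R^d$, suppose that $W$ holds no $N$ points mutually farther apart than $\ell-4a>0$, and that the tuples of the bin are connected already at this linking length. Take Shearer's process of range $\ell-2a$. It exists for all densities $q\le q_0=1/(e|B_\ell|)$, where $B_\ell$ is a ball of radius $\ell$ (Kuna et al. 2007, Theorem 3.1). Sample galaxies with density $2\lambda_0$ within distance $a$ of its points, and with density $\lambda_0$ elsewhere. The resulting process is in $\mathcal P$.

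Fewer than $N$ of the Shearer points can influence the survey, so $\langle T\rangle$ is a polynomial in $q$ of degree below $N$. On the other hand, $\kappa(x)$ is the joint cumulant of the sampling densities at $x_1,\ldots,x_N$, a polynomial of degree $N$. Its leading coefficient is $\lambda_0^N$ times the integral of the Ursell function over the $N$ balls of radius $a$ about the $x_i$. All tuples in this integral are connected at the length $\ell-2a$. The coefficient therefore has a fixed sign and modulus at least $(\lambda_0|B_a|)^N$.

By Chebyshev's theorem, a monic polynomial of degree $N$ reaches $2(q_0/4)^N$ in modulus on $[0,q_0]$. Every estimator thus has

$$\sup_q|\langle T\rangle-\theta|\ \ge\ 2\lambda_0^N\Big(\frac{(a/\ell)^d}{4e}\Big)^N .\tag{18}$$

The bound on the relative bias is small, but it does not decrease with denser sampling.

Internal error estimates need twice as much room. Suppose that the variance of an unbiased $T$ is finite and has an estimator $V$ that is unbiased on $\mathcal P$. Then $T^2-V$ is unbiased for $\theta^2$. Apply the Lemma at order $2N$, with $g=1$ on single points and $g=0$ on the other shapes. Then $\theta^2$ is a nonzero multiple of $p^{2N}$, while the coefficient of $p^{2N}$ in (14) is an integral over $2N$ mutually unlinked points of $W$. So no jackknife or other internal method can be exactly unbiased unless $\alpha\ge2N$.

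Equation (8) determines the constant that SS left open. Let $\Phi$ be the restriction to $W^N$ of an invariant function. Then $K=\Phi/S$ on connected tuples, and (10) gives

$$\operatorname{Var}\frac{\hat\theta}{\lambda_0^N}=\frac{N!}{\lambda_0^N}\Bigg\{\frac{S_N}{S^2}+\sum_{|\sigma|\ge2}\frac1S\int\Phi\,u_\sigma\frac{A_\sigma}{Z_\sigma}\Bigg\},\qquad S_N=\int\Phi^2 .\tag{19}$$

The first term is the SS variance of the disconnected moment. The others are nonnegative, and they are the exact price of the two subtractions. For a known density the first correction appears at $N=4$.

Keep the bin and $\ell$ fixed, and let $W\subset\mathbb R^d$ grow so that the fraction of its volume within $N\ell$ of the boundary tends to zero. Then $S$ and $S_N$ are of order $v$, $A_\sigma$ stays bounded, and $Z_\sigma\sim v^k$ uniformly. A fragmentation with $k$ blocks contributes $O(v^{-k})$ to the braces in (19). The corrections therefore raise the variance only by a factor $1+O(1/v)$.

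A wrong value of $\lambda_0$ causes no bias, but it affects the variance. The nominal density can be eliminated altogether. Reserve a calibration field of volume $v'$, more than $\ell$ away from $W$, and let it contain $n'$ galaxies. Expand $\hat\theta=\sum_j\lambda_0^jU_j$ as in (4). Part (b) holds for all $\lambda_0$, so $\langle U_j\rangle=0$ for $j\ge1$. By independence,

$$\hat\theta_*=\sum_j\frac{n'(n'-1)\cdots(n'-j+1)}{v'^{\,j}}\;U_j\tag{20}$$

is unbiased on $\mathcal P$. This is the multinomial normalization of SS, applied to a detached field.

Let $K_j$ be $K$ integrated over $j$ of its arguments, and center all sums at the true $\lambda$. The binomial theorem then gives

$$\hat\theta_*=\sum_j\binom Nj(-v')^{-j}\,I_{N-j}(K_j)\,I_j'(1),$$

where $I_j'$ refers to the calibration field. For a Poisson catalog these terms are uncorrelated, so at *every* density

$$\operatorname{Var}\hat\theta_*=N!\,\lambda^N\sum_{j=0}^{N}\binom Nj v'^{-j}\int K_j^2 .\tag{21}$$

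Here $K_N=0$, because $\langle U_N\rangle=0$. In the large survey limit, $K=O(v^{-k})$ on tuples with $k$ groups. Integrating out a whole group gains a factor $O(v)$, and integrating out part of one gains $O(1)$. It follows that $\int K_j^2=O(1/v)$ for $j<N$. With $v'\to\infty$ and $v'/v\to0$, the variance (21) is asymptotically the minimal one, without any prior knowledge of the density.

The quantity estimated throughout is $\lambda^N\xi_N$. When the density is unknown, the ratio $\xi_N$ has no unbiased estimator in any survey. Random dilution leaves $\xi_N$ unchanged, but by (14) it sends $\langle T\rangle$ to $T(\emptyset)$, both for a Poisson process and for the clustered processes of the Lemma. The factor $\lambda^N$ is common to all bins and does not affect null tests.

Real correlations do not end at a sharp radius, and the estimator is stable against this. Suppose the connected functions up to order $N$ are bounded, and are at most $\epsilon$ in modulus on tuples that are not connected. Expanding the moments in connected functions shows that their factorization, and hence (9), holds up to $O(\epsilon)$. By (10),

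$$\int|K|\le\sum_\pi(|\pi|-1)!$$

in any survey. The bias is therefore $O(\epsilon)$, with a constant independent of $W$ and $\ell$. For exponentially decaying correlations one may take $\ell$ to be a small fixed fraction of the size of the survey. The bias is then exponentially small in that size, whereas the usual integral constraint is of order $1/v$.

Two limitations should be noted. Unbiasedness is exact for any strength of clustering, but minimal variance is proved only in the Poisson limit. The impossibility statements concern the whole class $\mathcal P$, and a narrower model, such as a parametric one, may allow higher orders.

In summary, a connected correlation function of a process of finite range can be measured without bias exactly when its fragments can be packed into the survey. The packing number plays the role that sample size has for $k$-statistics. When there is room, the estimator keeps the $(D-R)^N$ form and the $\lambda^{-N}$ shot noise found by SS, and only its kernel changes.
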